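# Treatment Effect Risk: Inference without a Quantile Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average effect of a treatment on the worst-affected fraction of a population is not identified. Kallus (2022) bounds it by the conditional value at risk (CVaR) of the conditional average treatment effect (CATE). His main theorem says that a debiased estimator of this bound is asymptotically linear and gives calibrated confidence intervals, even when its nuisances are learned slowly. We give a short proof, based on one algebraic identity and one lemma about thresholding. The proof uses no Taylor expansion, no delta method, and no convergence rate for the estimated quantile. It therefore applies even where the density of CATE vanishes at the quantile. The quantile need only be unique, and we show that the theorem is false otherwise. The same ingredients yield double robustness and double validity. We also derive the sharp range and variance bounds without semi-infinite duality.

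## 1 Introduction

A change that helps on average may still hurt many people. To quantify this, Kallus (2022) considers the CVaR of the individual treatment effect (ITE), which is the mean effect on the worst-affected fraction $\alpha$ of the population. Since ITEs are unobserved, he bounds this quantity using CATE and develops inference for the bounds. The central result, his Theorem 4.2, is that a cross-fitted estimator of CATE-CVaR behaves to first order as if all four of its nuisances were known. These are the propensity score, the outcome regression, CATE, and the $\alpha$-quantile of CATE.

The original proof treats the quantile like any other nuisance. It derives a rate for the estimated quantile by the delta method. It then replaces the four nuisances one at a time, first in mean and then in mean square, which gives eight differences to control. A Taylor expansion shows that the quantile contributes a bias bounded by a multiple of its squared error. That error must then be $o_p(n^{-1/4})$.

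In this paper we show that the rate is unnecessary. What matters is the share of the population that falls on the wrong side of the estimated threshold. Outside a thin band, whose width is set by the CATE error, this share is $O_p(n^{-1/2})$ for every distribution, because the threshold is a sample quantile. Each such individual contributes at most the quantile error to the bias, so consistency is enough. Combined with a three-term identity for the score, this proves the theorem for the original estimator under the original rate conditions (Theorem 2).

The whole proof is in Appendices B.1–B.3. Beyond basic probability and the central limit theorem, it uses only the uniform $n^{-1/2}$ rate of an empirical distribution function.

## 2 Problem Set Up and Definitions

We keep the notation of Kallus (2022). An individual has covariates $X\in\mathcal X$, potential outcomes $Y^*(0),Y^*(1)$, a treatment $A\in\{0,1\}$, and an observed outcome $Y=Y^*(A)$. The ITE $\delta=Y^*(1)-Y^*(0)$ is integrable. We see $n$ independent copies of $(X,A,Y)$ and assume $Y^*(a)\perp A\mid X$. Write

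$$e(X)=\mathbb P(A=1\mid X),\qquad \mu(X,a)=\mathbb E[Y\mid X,A=a],\qquad \tau(X)=\mathbb E[\delta\mid X]=\mu(X,1)-\mu(X,0).$$

We often drop the argument $X$. With $(u)_-=\min(u,0)$, the CVaR of an integrable $Z$ at level $\alpha\in(0,1]$ is

$$\operatorname{CVaR}_\alpha(Z)=\sup_\beta\Big(\beta+\tfrac1\alpha\mathbb E(Z-\beta)_-\Big).\tag{1}$$

Any $\beta$ with $\mathbb P(Z<\beta)\le\alpha\le\mathbb P(Z\le\beta)$ attains the supremum (Rockafellar and Uryasev, 2002), and $\operatorname{CVaR}_1(Z)=\mathbb EZ$.

The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_2$ refer to a fresh individual, with the data held fixed. The symbols $\Pr$, $O_p$ and $o_p$ refer to the data. The norm $\|\cdot\|_\infty$ is the supremum over all arguments, so it also controls errors at the training points, as in the original proof.

## 3 Bounds

We first recall why CATE-CVaR is the target. The following collects Theorems 3.1, 3.2 and 3.4 of Kallus (2022). Section 4 does not depend on it.

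**Theorem 1 (Sharp bounds).** *Let $\alpha\in(0,1]$.*

*(a) $\operatorname{CVaR}_\alpha(\delta)\le\operatorname{CVaR}_\alpha(\tau)$.*

*(b) If $|\delta-\tau|\le b$, then $\operatorname{CVaR}_\alpha(\delta)\ge\operatorname{CVaR}_\alpha(\tau+bS)$, where $S$ is an independent fair sign.*

*(c) If $\operatorname{Var}(\delta\mid X)\le\bar\sigma^2(X)$ with $\bar\sigma^2$ integrable, then $\operatorname{CVaR}_\alpha(\delta)\ge\sup_\beta G(\beta)$, where*

$$G(\beta)=\beta+\tfrac1{2\alpha}\mathbb E[\tau-\beta-R_\beta],\qquad R_\beta=\sqrt{(\tau-\beta)^2+\bar\sigma^2}.$$

*For every law of $X$ and every integrable $\tau$, each bound is attained by some $\delta$ that has conditional mean $\tau$ and meets the corresponding restriction.*

The original proofs of (b) and (c) use semi-infinite duality, and that of (c) also uses a minimax theorem. Appendix A uses a chord and Cauchy–Schwarz instead. It gives exact attainment in (c), where the original statement allows an $\varepsilon$-error.

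**Remark 1 (Scarf's bound).** For fixed $X$ and $\beta$, the inequality behind (c) is that of Scarf (1958). We use the proof by Cauchy–Schwarz and the two-point extremal law given by Gallego and Moon (1993). The only additional step is to check that the maximizer of $G$ is a quantile of the resulting mixture.

## 4 Inference

Fix $\alpha\in(0,1)$ and a number of folds $K\ge2$. Let $F$ be the distribution function of $\tau(X)$, and let $\beta^*=\inf\{t:F(t)\ge\alpha\}$. The target is $\Psi=\operatorname{CVaR}_\alpha(\tau)$. Define

$$\begin{gathered}
H=\frac Ae-\frac{1-A}{1-e},\qquad \Delta=\mu(X,1)-\mu(X,0)+H\,(Y-\mu(X,A)),\\
W=\mathbb I[\tau\le\beta^*],\qquad \phi=\beta^*+\tfrac1\alpha W(\Delta-\beta^*).
\end{gathered}\tag{2}$$

Since $\mathbb E[\Delta\mid X]=\tau$, we have $\mathbb E\phi=\Psi$.

**Algorithm 1 (Kallus, 2022).** Split the indices into $K$ folds by their residue modulo $K$. For each fold:

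1. Fit $\hat e,\hat\mu,\hat\tau$ on the other folds, which we call the training set. The estimate $\hat\tau$ need not be derived from $\hat\mu$.
2. Let $\hat\beta$ be the smallest $t$ such that at least a fraction $\alpha$ of training points have $\hat\tau(X_i)\le t$.
3. Define $\hat H,\hat\Delta,\hat W,\hat\phi$ by substituting $\hat e,\hat\mu,\hat\tau,\hat\beta$ in (2). Evaluate $\hat\phi$ at each observation $i$ of the fold to get $\hat\phi_i$.

Return $\hat\Psi=\frac1n\sum_i\hat\phi_i$ and $\widehat{\mathrm{se}}=\big(\frac1{n(n-1)}\sum_i(\hat\phi_i-\hat\Psi)^2\big)^{1/2}$.

We suppress the fold index, and conditions on the estimates are understood to hold for every fold. We write $\phi_i$ for the value of $\phi$ at observation $i$.

### 4.1 Local Robustness and Confidence Intervals

**Assumption 1 (Regularity).**

- (i) $|Y|\le B$ and $\bar e\le e\le1-\bar e$, for constants $B,\bar e>0$.
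- (ii) $F$ is $L$-Lipschitz on an open interval containing $\beta^*$, for some $L$.
- (iii) The quantile is unique: $F(t)>\alpha$ for all $t>\beta^*$.

Part (i) is as in the original. Part (ii) follows from the continuous differentiability assumed there, and it gives $\mathbb EW=F(\beta^*)=\alpha$. Part (iii) is absent from the original displayed assumption. However, the accompanying discussion excludes degenerate quantiles, and the delta-method step needs the stronger condition $F'(\beta^*)>0$. Proposition 1 below shows that (iii) is necessary.

The first result controls the individuals who are misclassified by $\hat W$.

**Lemma 1 (Thresholding).** *Suppose (ii) and (iii) hold and $\epsilon=\|\hat\tau-\tau\|_\infty=o_p(1)$. Then $\hat\beta-\beta^*=o_p(1)$. Moreover, there is $D=O_p(n^{-1/2})$ such that, with probability tending to one,*

$$\mathbb P(\hat W\ne W)\le2L\epsilon+D,\qquad \mathbb E\big|(\hat W-W)(\tau-\hat\beta)\big|\le2L\epsilon^2+D\,|\hat\beta-\beta^*|.\tag{3}$$

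We can now state the main theorem, Theorem 4.2 of Kallus (2022).

**Theorem 2 (Asymptotic linearity and coverage).** *Let Assumption 1 hold, let $\Pr(\bar e\le\hat e\le1-\bar e)\to1$, and suppose*

$$\|\hat e-e\|_2+\|\hat\mu-\mu\|_2=o_p(1),\qquad \|\hat e-e\|_2\|\hat\mu-\mu\|_2=o_p(n^{-1/2}),\qquad \|\hat\tau-\tau\|_\infty=o_p(n^{-1/4}).$$

*Then*

$$\hat\Psi=\frac1n\sum_{i=1}^n\phi_i+o_p(n^{-1/2})=\Psi+O_p(n^{-1/2}).\tag{4}$$

*With $\Phi$ the standard normal distribution function, we also have, for every $\gamma\in(0,1)$,*

$$\Pr\Big(|\hat\Psi-\Psi|\le\Phi^{-1}\big(\tfrac{1+\gamma}2\big)\,\widehat{\mathrm{se}}\Big)\to\gamma.$$

The original also assumes that $\hat\mu$ is bounded, which is not needed here. The proof rests on the following pointwise identity, which is checked by expanding both sides:

$$\alpha(\hat\phi-\phi)=\hat W(\hat\Delta-\Delta)+(\hat W-W)(\Delta-\hat\beta)+(\hat\beta-\beta^*)(\alpha-W).\tag{5}$$

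The first term is the usual doubly robust error, and the third has mean exactly zero. The second is controlled by Lemma 1. It is important that this term is centered at $\hat\beta$ rather than $\beta^*$. Errors in $\hat\tau$ matter only where $\tau$ is within $\epsilon$ of $\hat\beta$, however far $\hat\beta$ is from $\beta^*$.

**Example 1 (A slow quantile).** Let $\alpha=1/2$ and $F(t)=(1+t^3)/2$ on $[-1,1]$. Even with $\hat\tau=\tau$, the error of $\hat\beta$ is of order $n^{-1/6}$ (Zwingmann and Holzmann, 2016, Section 4.2). Bounding the bias by $(\hat\beta-\beta^*)^2$ gives only $n^{-1/3}$. Theorem 2 still applies.

**Proposition 1 (Uniqueness is necessary).** *Suppose (i) and (ii) hold but (iii) fails. Then the first equality in (4) fails, even when $(\hat e,\hat\mu,\hat\tau)=(e,\mu,\tau)$.*

Thus Theorem 2 covers every distribution for which the original statement is true.

**Remark 2 (Related estimators).** Tail averages of CATE also arise in resource-limited treatment assignment (Luedtke and van der Laan, 2016) and in worst-case subpopulation analysis (Jeong and Namkoong, 2020). Both papers develop efficient estimators that differ from Algorithm 1. Levis, Ben-Michael and Kennedy (2024, Theorem 1) study a related thresholded functional. Under a bounded density, their remainder contains the square of the sum of the score error and the quantile error. Like the original proof, their normality result therefore calls for an $o_p(n^{-1/4})$ quantile rate.

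**Remark 3 (Origins of the ingredients).** The $\epsilon^2$ term in (3) comes from the margin argument for plug-in classifiers (Audibert and Tsybakov, 2007), which Kallus also uses. For an *observed* variable, it is known that empirical CVaR is asymptotically normal without a positive density (Brazauskas et al., 2008; Zwingmann and Holzmann, 2016). Bounding a remainder by a quantile error times a distribution-function error is the Vervaat-process device from that literature. The doubly robust calculation (Robins, Rotnitzky and Zhao, 1994) and the cross-fitting step (Chernozhukov et al., 2018) are standard. Our contribution is the combination of (3) and (5), which carries that device over to a learned function whose quantile is taken on its own training data.

### 4.2 Double Robustness and Double Validity

The same ingredients handle inconsistent nuisance estimates.

**Theorem 3.** *Let $r_n\to0$ be deterministic and let (i) hold. Suppose $\|\hat e-e\|_2\|\hat\mu-\mu\|_2=O_p(r_n)$. Suppose also that $\|\hat\mu\|_\infty\le B$ and $\bar e\le\hat e\le1-\bar e$ with probability tending to one.*

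*(a) If (ii) and (iii) hold and $\|\hat\tau-\tau\|_\infty=O_p(r_n^{1/2})$, then $\hat\Psi=\Psi+O_p(r_n\vee n^{-1/2})$.*

*(b) If (ii) and (iii) hold for a fixed function $\tilde\tau$ in place of $\tau$, and $\|\hat\tau-\tilde\tau\|_\infty=O_p(r_n)$, then $\hat\Psi\ge\Psi-O_p(r_n\vee n^{-1/2})$.*

By boundedness, the product condition holds whenever either factor is $O_p(r_n)$. We therefore recover Theorems 4.3 and 4.5 of Kallus (2022), with quantile uniqueness again made explicit. The other nuisance estimate need not converge to anything.

## 5 Concluding Remarks

Inference on CATE-CVaR requires estimating a quantile, but it does not require estimating it at any particular rate. Once the threshold's error is measured by the share of the population it misclassifies, the analysis reduces to the familiar one for average effects plus Lemma 1. We kept the original sup-norm condition on $\hat\tau$. Replacing it with a population $L_p$ condition would need separate control of $\hat\tau$ at the training points, because Algorithm 1 computes the threshold there.

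# Appendices

## A Proofs for Section 3

### A.1 Proof of Theorem 1

(a) Jensen's inequality gives $\mathbb E[(\delta-\beta)_-\mid X]\le(\tau-\beta)_-$. Insert this in (1). The choice $\delta=\tau$ attains the bound. This is the original argument.

(b) On $[\tau-b,\tau+b]$, the concave function $z\mapsto(z-\beta)_-$ lies above its chord. The chord is affine, so its conditional mean at $\delta$ is its value at the midpoint $\tau$. That value is $\mathbb E[(\tau+bS-\beta)_-\mid X]$. Insert this in (1). The choice $\delta=\tau+bS$ attains the bound.

(c) We have $2(u)_-=u-|u|$, and Cauchy–Schwarz gives $\mathbb E[|\delta-\beta|\mid X]\le R_\beta$. Inserting these in (1) proves the bound.

For attainment, first let $\alpha=1$. By dominated convergence, $G(\beta)\to\mathbb E\tau$ as $\beta\to\infty$, so $\delta=\tau$ attains the bound.

Now let $\alpha<1$. The function $G$ is continuous and at most $\min\{\beta,\ \beta+(\mathbb E\tau-\beta)/\alpha\}$, so it has a maximizer $\beta_0$. Write $R=R_{\beta_0}$. Given $X$, set

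$$\delta=\beta_0\pm R\quad\text{with probabilities}\quad\tfrac12\big(1\pm(\tau-\beta_0)/R\big),$$

and set $\delta=\beta_0$ where $R=0$. This law has conditional mean $\tau$ and conditional variance $\bar\sigma^2$.

The left and right derivatives of $R_\beta$ at $\beta_0$ both equal $(\beta_0-\tau)/R$ where $R>0$. They equal $-1$ and $1$ where $R=0$. Since $R_\beta$ is 1-Lipschitz in $\beta$, we may differentiate under the expectation:

$$G'_-(\beta_0)=1-\tfrac1\alpha\mathbb P(\delta<\beta_0),\qquad G'_+(\beta_0)=1-\tfrac1\alpha\mathbb P(\delta\le\beta_0).$$

Maximality gives $G'_+(\beta_0)\le0\le G'_-(\beta_0)$. Hence $\beta_0$ is an $\alpha$-quantile of $\delta$ and attains (1). Since $|\delta-\beta_0|=R$, the value there is $G(\beta_0)$. ∎

## B Proofs for Section 4.1

Let $\hat{\mathbb E}$ denote the average over a fold, and let $f$ be a function determined by that fold's training set. Chebyshev's and Markov's inequalities, applied conditionally on the training set, give

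$$\hat{\mathbb E}f=\mathbb Ef+O_p(n^{-1/2}\|f\|_2),\qquad \hat{\mathbb E}|f|=O_p(\mathbb E|f|).\tag{6}$$

By (i), both $|\Delta|$ and $|\Delta-\tau|$ are at most $M=2B+2B/\bar e$.

### B.1 Preliminary lemma

**Lemma 2.** *Suppose (i) holds and $\bar e\le\hat e\le1-\bar e$. Then, for a constant $C$ depending only on $B$ and $\bar e$,*

$$\big|\mathbb E[\hat W(\hat\Delta-\Delta)]\big|\le C\|\hat e-e\|_2\|\hat\mu-\mu\|_2,\qquad \|\hat\Delta-\Delta\|_2\le C\big(\|\hat e-e\|_2+\|\hat\mu-\mu\|_2\big).$$

*Proof.* With $g=\hat\mu-\mu$,

$$\hat\Delta-\Delta=g(X,1)-g(X,0)-\hat Hg(X,A)+(\hat H-H)(Y-\mu(X,A)).$$

The second claim follows from $|\hat H|\le1/\bar e$, $|\hat H-H|\le|\hat e-e|/\bar e^2$, and $\|g(X,a)\|_2\le\bar e^{-1/2}\|g(X,A)\|_2$.

Given $X$, the last term of the display has mean zero, and $Hg(X,A)$ has mean $g(X,1)-g(X,0)$. Hence $\mathbb E[\hat W(\hat\Delta-\Delta)]=\mathbb E[\hat W(H-\hat H)g(X,A)]$. Cauchy–Schwarz gives the first claim. ∎

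### B.2 Proof of Lemma 1

Let $F_m$ be the empirical distribution function of the *true* values $\tau(X_i)$ at the $m$ training points, and put $D=\sup_t|F_m(t)-F(t)|$. For any $F$, the Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(D>s)\le2\exp(-2ms^2)$ for all $s>0$ (Massart, 1990). So $D=O_p(n^{-1/2})$.

At least a fraction $\alpha$ of training points have $\hat\tau\le\hat\beta$, and all of these have $\tau\le\hat\beta+\epsilon$. At most a fraction $\alpha$ have $\hat\tau<\hat\beta$, and these include all that have $\tau<\hat\beta-\epsilon$. Therefore

$$\mathbb P(\tau\le\hat\beta+\epsilon)\ge\alpha-D,\qquad \mathbb P(\tau<\hat\beta-\epsilon)\le\alpha+D.\tag{7}$$

Fix $t>0$. By the definition of $\beta^*$ and (iii), with probability tending to one we have $F(\beta^*-t)<\alpha-D$ and $F(\beta^*+t)>\alpha+D$. Then (7) forces $|\hat\beta-\beta^*|\le t+\epsilon$. This proves consistency.

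Now split the event $\{\hat W\ne W\}$ into two parts.

- *Where $|\tau-\hat\beta|\le\epsilon$.* With probability tending to one, $[\hat\beta-\epsilon,\hat\beta+\epsilon]$ lies in the interval of (ii). This part then has mass at most $2L\epsilon$.
- *Where $|\tau-\hat\beta|>\epsilon$.* Here $\hat W=\mathbb I[\tau\le\hat\beta]$, so $\tau$ lies in $(\beta^*,\hat\beta-\epsilon)$ or in $(\hat\beta+\epsilon,\beta^*]$. At most one of these intervals is nonempty. By (7) and $F(\beta^*)=\alpha$, it has mass at most $D$. On it, $|\tau-\hat\beta|\le|\hat\beta-\beta^*|$.

Adding the two parts gives both inequalities in (3). ∎

### B.3 Proof of Theorem 2

Fix a fold and let $\epsilon=\|\hat\tau-\tau\|_\infty$. Take the mean of (5), using $\mathbb E[\Delta\mid X]=\tau$ and $\mathbb EW=\alpha$. By Lemmas 1 and 2, with probability tending to one,

$$\alpha\,|\mathbb E(\hat\phi-\phi)|\le C\|\hat e-e\|_2\|\hat\mu-\mu\|_2+2L\epsilon^2+D\,|\hat\beta-\beta^*|.\tag{8}$$

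Each term on the right is $o_p(n^{-1/2})$. Next take the norm of (5). By the same lemmas,

$$\alpha\|\hat\phi-\phi\|_2\le\|\hat\Delta-\Delta\|_2+(M+|\hat\beta|)\,\mathbb P(\hat W\ne W)^{1/2}+|\hat\beta-\beta^*|=o_p(1).$$

Apply the first part of (6) to $\hat\phi-\phi$ and the second to its square, and combine the $K$ folds:

$$\frac1n\sum_i(\hat\phi_i-\phi_i)=o_p(n^{-1/2}),\qquad \frac1n\sum_i(\hat\phi_i-\phi_i)^2=o_p(1).$$

The first relation gives (4), since the $\phi_i$ are bounded and i.i.d. with mean $\Psi$. By the second relation and the triangle inequality, the sample standard deviations of $(\hat\phi_i)$ and $(\phi_i)$ differ by $o_p(1)$. Hence $n\,\widehat{\mathrm{se}}^2\to\operatorname{Var}\phi$ in probability.

This variance is positive, because $\mathbb E[\phi\mid X]=\beta^*+(\tau-\beta^*)_-/\alpha$ is below $\beta^*$ with probability $\alpha$ and equal to it otherwise. The central limit theorem and Slutsky's lemma now give $(\hat\Psi-\Psi)/\widehat{\mathrm{se}}\Rightarrow\mathcal N(0,1)$. ∎

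### B.4 Proof of Proposition 1

Let $\beta^+=\sup\{t:F(t)=\alpha\}$. Then $\beta^*<\beta^+<\infty$, and $\tau$ has no mass in $(\beta^*,\beta^+)$. Put $c=(2M+2)/(\beta^+-\beta^*)$.

Let $E_n$ be the event that $\hat{\mathbb E}(\alpha-W)\ge cn^{-1/2}$ in every fold. It depends only on the covariates. By the central limit theorem and independence of the folds, its probability has a positive limit. On $E_n$, less than a fraction $\alpha$ of each training set has $\tau<\beta^+$, almost surely, so every $\hat\beta\ge\beta^+$.

With exact nuisances, (5) becomes

$$\alpha(\hat\phi-\phi)=(\hat W-W)(\Delta-\tau)+(\hat W-W)(\tau-\hat\beta)+(\hat\beta-\beta^*)(\alpha-W).$$

We average each term over all $n$ observations.

- Given all covariates, the values of the first term are independent, centered, and bounded by $M$. By Chebyshev's inequality, their average is at least $-2Mn^{-1/2}$ with conditional probability at least $3/4$.
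- On $E_n$, the second term is at most $f=\max(\hat\beta-\beta^+,0)\,\mathbb I[\beta^*<\tau<\hat\beta]$ in absolute value. Inequality (7) did not use (iii), and it holds here with $\epsilon=0$. It gives $\mathbb P(\beta^*<\tau<\hat\beta)\le D$. Since $F>\alpha$ to the right of $\beta^+$, it also gives $\max(\hat\beta-\beta^+,0)=o_p(1)$. By (6), $\hat{\mathbb E}f=o_p(n^{-1/2})$.
- On $E_n$, the average of the third term is at least $(2M+2)n^{-1/2}$.

Thus $\alpha\sqrt n\,\big(\hat\Psi-\frac1n\sum_i\phi_i\big)\ge1$ with probability at least $\frac34\Pr(E_n)-o(1)$, which does not tend to zero. ∎

## C Proofs for Section 4.2

### C.1 Proof of Theorem 3

Lemma 1 uses nothing about $\tau$ except (ii) and (iii), so in case (b) it applies to $\tilde\tau$. In both cases $\hat\beta=O_p(1)$, and hence $\|\hat\phi\|_2=O_p(1)$. By (6), it suffices to prove each claim with $\mathbb E\hat\phi$ in place of $\hat\Psi$, for each fold.

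(a) Inequality (8) still holds, and its right side is $O_p(r_n)+o_p(n^{-1/2})$.

(b) Expanding the definition of $\hat\phi$ gives

$$\alpha\,\mathbb E\hat\phi=\Big(\alpha\beta^*+\mathbb E[\hat W(\tau-\beta^*)]\Big)+(\hat\beta-\beta^*)(\alpha-\mathbb E\hat W)+\mathbb E[\hat W(\hat\Delta-\Delta)].$$

The first term is at least $\alpha\Psi$, because $\hat W(\tau-\beta^*)\ge(\tau-\beta^*)_-$. The second is $O_p(r_n\vee n^{-1/2})$, by the first inequality in (3) applied to $\tilde\tau$. The third is $O_p(r_n)$ by Lemma 2. ∎
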